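\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\dist}{dist}

\title{\bf Safe Navigation to Every Target using One Obstacle Function:\\ A Sharp Threshold for Thin Walls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Navigation densities of the form $\Psi(x)/|x-p|^{2\alpha}$ keep the obstacle function $\Psi$ separate from the target $p$, and they have been proposed for obstacles of arbitrary shape. We determine how far this separation can be pushed when the obstacle is a thin wall, that is, a planar arc of bounded curvature $\kappa$. One bounded function $\Psi$ and one exponent $\alpha$ can give almost everywhere safe navigation to every target off the wall if and only if the lowest Dirichlet eigenvalue of $-d^2/ds^2-\kappa^2/4$ on the wall is positive. In that case every sensing region must cover an explicit disc, and every larger concentric disc suffices. If the eigenvalue is negative, the failure persists when targets keep a small positive clearance. For example, every circular C-shaped wall passes the test, while a U with a semicircular base passes exactly when its legs are shorter than its width. The threshold extends to cylinders and hypersurfaces of revolution generated by such walls. A thin wall with a crease between two flat faces fails in every dimension, even if $\alpha$ is retuned for each target. The impossibility results also cover Koditschek--Rimon navigation functions whose obstacle function does not depend on the target.
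\end{abstract}

\section{INTRODUCTION}

A robot usually keeps its map much longer than its destination. It is therefore useful to have a feedback law in which the obstacles are encoded once and the target enters as a parameter. Artificial potential fields \cite{khatib} have this structure, but they can trap the robot at a local minimum.

Navigation functions (NFs) \cite{KR} remove the traps in sphere worlds. They combine an obstacle function with a large power of the distance to the target. Other shapes are handled by a change of coordinates \cite{RK} or under curvature conditions on the obstacles \cite{FK,PKR}. These conditions are sufficient ones, and \cite[Remark~4]{PKR} notes that necessary conditions are lacking. Recently, Liu, Wang and Manchester \cite{LWM} obtained safe navigation between all pairs of points from one diffeomorphism of the safe set onto a convex set. Their potential measures the distance to the target in the new coordinates, so it is not a product of an obstacle term and a target term.

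Density functions \cite{rantzer} were first applied to NFs as a tool for analysis \cite{LJ}. Zheng, Narayanan and Vaidya \cite{ZNV} use them for synthesis. They steer the robot along the gradient of
\begin{equation}\label{rho}
\rho_p(x)=\frac{\Psi(x)}{|x-p|^{2\alpha}},
\end{equation}
where $\Psi$ is small on the obstacles and constant outside a sensing region. The same form is used for moving obstacles and targets in \cite{NMV}. The construction is offered for arbitrary shapes, with no change of coordinates, and the formula for $\Psi$ is written in terms of the obstacles and their sensing regions. For a C-shaped obstacle, the experiments in \cite{ZNV} succeed once the sensing region is enlarged, and a large, well-curved convex region is recommended \cite[Remark~3]{ZNV}. This raises two questions. For which shapes can one function $\Psi$ serve every target? How large must its sensing region be?

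We answer both questions exactly for thin walls, optimizing over all bounded functions $\Psi$ and all exponents. A function that serves every target exists precisely when a Sturm--Liouville operator built from the curvature of the wall is positive. The least sensing region is then a disc, whose center and radius are given by the Green function of that operator (Theorem~\ref{main}). When targets keep a positive clearance, the solution can be made smooth. On bounded target sets it can also be made to satisfy Rantzer's divergence inequality (Theorem~\ref{smooth}). At a crease, no choice of $\Psi$ works for small clearance, even with a target-dependent exponent (Theorem~\ref{crease}). To our knowledge, this is the first exact characterization of a class of obstacles under a free choice of a target-independent obstacle function.

The operator itself is classical. It appears in the injectivity criteria of Chuaqui and Gevirtz \cite{CG} for Ahlfors' Schwarzian derivative \cite{ahlfors}, and in curved quantum waveguides \cite{ES}. Our construction uses the weighted distance to a curve studied by Durumeric \cite{dur}, who showed that the same operator governs its focal points. Lemma~\ref{lem:d} below is a variant of those ideas. What is new is their use for navigation and, above all, the converse, which shows that no other obstacle function does better.

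Section~\ref{sec:problem} states the problem and Section~\ref{sec:construction} gives the construction. Section~\ref{sec:results} contains the main results and examples. Section~\ref{sec:robots} treats other controllers, several walls and higher dimensions, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{Notations and Problem Statement}\label{sec:problem}

\noindent{\bf Notations}: We write $|\cdot|$ for the Euclidean norm and $B(x,r)$ for an open ball. For a closed set $\Gamma\subset\R^n$ and $\zeta\ge0$, let $X_\zeta=\{x:\dist(x,\Gamma)>\zeta\}$. A \emph{wall} is a set $\Gamma=\gamma([0,\ell])\subset\R^2$, where $\gamma$ is injective, has unit speed and has a Lipschitz tangent. Thus $\gamma''=\kappa N$ almost everywhere (a.e.), with unit normal $N$ and bounded curvature $\kappa$.

The closed loop is
\begin{equation}\label{loop}
\dot x=\nabla\rho_p(x).
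\end{equation}
A trajectory \emph{reaches} $p$ if it tends to $p$ at the end of its interval of existence. Multiplying $\Psi$ by a constant only rescales time, so we take $0\le\Psi\le1$. We call $\{\Psi<1\}$ the \emph{sensing region}; the obstacle is counted as part of it.

\begin{problem}[Navigation to every target with clearance $\zeta$]\label{prob}
Given a closed set $\Gamma\subset\R^n$ and $\zeta\ge0$, find $\Psi:\R^n\to[0,1]$, $\alpha>0$ and an open set $U$ with $X_\zeta\subset U\subset\R^n\setminus\Gamma$ such that
\begin{enumerate}
\item on $U$, the function $\Psi$ is positive and has a locally Lipschitz gradient;
\item for every $p\in X_\zeta$, the trajectory of \eqref{loop} from a.e.\ point of $U$ stays in $U$ and reaches $p$.
\end{enumerate}
\end{problem}

The designer may choose the operating region $U$, and nothing is required outside it. This accommodates the positive offset that \cite{ZNV} adds to $\Psi$. It also covers thick obstacles that contain $\Gamma$ and lie within $\zeta$ of it. A solution for one clearance is a solution for every larger clearance.

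\section{Construction of the Obstacle Function}\label{sec:construction}

Let $\Gamma$ be a wall. Put
\[
\cL f=f''+\tfrac14\kappa^2f,
\]
and let $\lambda$ be the lowest Dirichlet eigenvalue of $-\cL$ on $[0,\ell]$. Let $u$ and $v$ solve $\cL u=\cL v=0$ with
\[
u(0)=0,\quad u'(0)=1,\qquad v(\ell)=0,\quad v'(\ell)=-1 .
\]
By Sturm's oscillation theorem, $\lambda<0$ exactly when $u$ vanishes somewhere in $(0,\ell)$, and $\lambda>0$ exactly when $u>0$ on $(0,\ell]$. The same holds for $v$ with the ends exchanged. The Wronskian $u'v-uv'$ is the constant $u(\ell)$.

If $\lambda\ge0$, let $s^*\in(0,\ell)$ maximize $uv$. It is unique when $\lambda>0$, since $\log(uv)$ is then strictly concave. Define
\begin{equation}\label{rstar}
o=\gamma(s^*),\qquad r^*=\frac{2u(s^*)v(s^*)}{u(\ell)},\qquad\text{so that}\qquad \frac{u'(s^*)}{u(s^*)}=-\frac{v'(s^*)}{v(s^*)}=\frac1{r^*}.
\end{equation}
Here $r^*=\infty$ if $\lambda=0$. For $\lambda>0$, the radius $r^*$ is twice the largest diagonal value of the Green function of $-\cL$.

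Now assume $\lambda>0$ and choose radii $r^*<r_1<r_2<r$. The construction has three steps. First, define a weight $w$ on the wall by solving, on each side of $s^*$,
\begin{equation}\label{weight}
\cL w=-\eta,\qquad w(s^*)=1,\qquad w'(s^*-)=\frac1{r_1},\qquad w'(s^*+)=-\frac1{r_1}.
\end{equation}
We fix $\eta>0$ so small that $w>0$ on $[0,\ell]$, which Lemma~\ref{lem:d} shows to be possible. Second, form the weighted distance
\begin{equation}\label{d}
d(x)=\min_{0\le s\le\ell}\frac{|x-\gamma(s)|}{w(s)} .
\end{equation}
Third, flatten it far from the wall. Let $m$ be a smooth nonincreasing function that equals $1$ on $(0,r_2]$, is positive on $(0,r)$ and vanishes on $[r,\infty)$. Set
\begin{equation}\label{Psi}
\chi(t)=\exp\Bigl(-\int_t^\infty\frac{m(t')}{t'}\,dt'\Bigr),\qquad \phi=\chi(d),\qquad \Psi=\phi^{2\alpha}.
\end{equation}
The function $\chi$ is a multiple of $t$ on $(0,r_2]$, and we put $\chi(0)=0$.

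\begin{remark}
None of these steps involves the target. For $x\notin\Gamma$, the ratio in \eqref{d} is unimodal in $s$, so $\Psi$ and its gradient can be evaluated by bisection.
\end{remark}

\section{Almost Everywhere Navigation to Every Target}\label{sec:results}

\begin{theorem}\label{main}
Let $\Gamma$ be a wall.
\begin{enumerate}
\item[(a)] If $\lambda>0$, then for every $r>r^*$ and $\alpha>0$ the function \eqref{Psi} solves Problem~\ref{prob} with $\zeta=0$. Its sensing region is $B(o,r)$. For each target $p$, the only equilibrium in $U\setminus\{p\}$ is one hyperbolic saddle.
\item[(b)] If $\lambda\ge0$ and $0<r<r^*$, there is $\zeta_0>0$ such that every solution with clearance $\zeta\le\zeta_0$ satisfies
\[
\Psi(x)\le\Bigl(\frac{|x-o|+2\zeta}{r}\Bigr)^{2\alpha}\qquad\text{for all }x\in U .
\]
\item[(c)] If $\lambda<0$, there is $\zeta_0>0$ such that Problem~\ref{prob} has no solution with $\zeta\le\zeta_0$.
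\end{enumerate}
In particular, Problem~\ref{prob} with $\zeta=0$ is solvable if and only if $\lambda>0$, and the sensing region of every solution then contains $B(o,r^*)\setminus\Gamma$.
\end{theorem}

The idea behind (b) and (c) is the following. Put two targets on opposite sides of a wall point $b$. The robot must be able to reach both while increasing $\rho_p$. This produces a loop around an end of the wall along which $\Psi^{1/(2\alpha)}$ is essentially proportional to $|x-b|$. Ptolemy's theorem turns the compatibility of such loops into an inequality for three wall points. Its infinitesimal form says that $\cL y\le0$ has a positive solution.

\subsection{Smoothness and the divergence inequality}

The function \eqref{Psi} vanishes on the wall and is only known to have a locally Lipschitz gradient off it. Any positive clearance allows a smooth and positive version.

\begin{theorem}\label{smooth}
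Let $\Gamma$ be a wall with $\lambda>0$, and let $\zeta>0$.
\begin{enumerate}
\item[(a)] For every $r>r^*$ there is a $C^\infty$ function $\phi:\R^2\to(0,1]$, equal to its minimum on a neighborhood of $\Gamma$ and with $\{\phi<1\}=B(o,r)$, such that $\Psi=\phi^{2\alpha}$ solves Problem~\ref{prob} for every $\alpha>0$.
\item[(b)] Given a bounded set $X\subset X_\zeta$, one can choose $r$ and $\phi$ in (a) so that, for all large $\alpha$ and all $p\in X$,
\[
\nabla\cdot(\rho_p\nabla\rho_p)>0\qquad\text{a.e.\ in }U .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
This $\Psi$ can be written as $(\Phi+\theta)/(1+\theta)$, with $\theta>0$ and an inverse bump function $\Phi$ rising from $0$ to $1$, which is the form used in \cite{ZNV}. Obtaining the divergence inequality from a large exponent follows \cite{LJ,ZNV}. It matters here that $\Psi$ scales with $\alpha$. If a positive $\Psi$ is held fixed and $\alpha\to\infty$, the direction of $\nabla\rho_p$ tends to that of $p-x$, obstacles notwithstanding. We do not use the convergence theorem of \cite{ZNV}.
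\end{remark}

\subsection{C-, U- and L-shaped walls}

For a straight segment, $u(s)=s$ and $r^*=\ell/2$. The least sensing region is the disc with the segment as a diameter.

For a circular arc of radius $R$ and angle $\omega<2\pi$, we have $u(s)=2R\sin(s/2R)$. Hence $\lambda>0$ for every such C-shaped wall, $o$ is the midpoint of the arc, and
\[
r^*=2R\tan(\omega/4).
\]
As the opening closes, $r^*$ grows like $8R/(2\pi-\omega)$, although the wall stays inside a closed disc of radius $R$.

Next, attach straight tangent legs of length $H$ to both ends of an arc with $\omega\le\pi$. Along the arc, $u$ is a multiple of $\sin\bigl((s-H)/2R+\arctan(H/2R)\bigr)$. By symmetry, $u(\ell)=2u(\ell/2)u'(\ell/2)$, and $\lambda$ has the sign of $u'(\ell/2)$. Therefore
\[
\lambda>0\iff H<2R\cot\frac\omega4,\qquad\text{and then}\qquad r^*=2R\tan\Bigl(\frac\omega4+\arctan\frac H{2R}\Bigr).
\]
A U-shaped wall ($\omega=\pi$) passes exactly when its legs are shorter than its width. A rounded L ($\omega=\pi/2$) passes exactly when $H<2(1+\sqrt2)R$.

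The obstruction is not confined to small clearances. Take the U with legs $\{0\}\times[0,12]$ and $\{1\}\times[0,12]$, joined by a semicircle below, and let $\zeta<1/2$. Apply inequality \eqref{three} of the Appendix with $\epsilon=1/2$ to the two consecutive triples among
\[
a_0=(0,12),\quad a_1=(0,6),\quad a_2=(0,0),\quad a_3=(1,6).
\]
For the positive values $y_i$ attached to these points, it gives $y_2\le2.37\,y_1$ and $y_1\le0.36\,y_2$, which is impossible. So no pair $(\Psi,\alpha)$ serves even the four targets $(\pm\frac12,0)$ and $(\pm\frac12,6)$.

\subsection{Creases and retuned exponents}

One might keep $\Psi$ but tune $\alpha$ again whenever the target changes. This does not help at a crease, however slight the bend. A \emph{wedge} is an intersection of two closed half-spaces with dihedral angle in $(0,\pi)$.

\begin{theorem}\label{crease}
Let $n\ge2$. Suppose that a closed set $\Gamma\subset\R^n$ coincides with the boundary of a wedge inside some ball centered on the edge of the wedge. Then there is $\zeta_0>0$ such that Problem~\ref{prob} has no solution with $\zeta\le\zeta_0$, even if $\alpha$ may depend on $p$.
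\end{theorem}

In particular, the segment is the only simple polygonal arc for which Problem~\ref{prob} is solvable with $\zeta=0$.

\subsection{Comparison to Navigation Functions}

The potential of \cite{KR}, with obstacle function $\beta$ and exponent $k$, is
\[
\frac{|x-p|^2}{(|x-p|^{2k}+\beta(x))^{1/k}}=\Bigl(1+\frac{\beta(x)}{|x-p|^{2k}}\Bigr)^{-1/k}.
\]
Descending it is the same as ascending \eqref{rho} with $\Psi=\beta/\max\beta$ and $\alpha=k$. By Remark~\ref{scope} below, Theorems~\ref{main}(c) and~\ref{crease} therefore apply to these potentials on a compact workspace, for every continuous $\beta$ that does not depend on the target. They do not apply to potentials that transform the distance to the target, as in \cite{RK,LWM}.

\section{Application to Robotic Systems}\label{sec:robots}

\subsection{Constrained control and inertia}

\begin{remark}\label{scope}
The proofs of Theorem~\ref{main}(b), Theorem~\ref{main}(c) and Theorem~\ref{crease} use only the following facts.
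\begin{itemize}
\item $\Psi$ is continuous, with values in $(0,1]$, on an open set $U$ disjoint from $\Gamma$.
\item $U$ contains the targets used in the proofs, which lie at distance $O(\zeta)$ from $\Gamma$.
\item For each such target $p$, a.e.\ $x\in U$ is joined to $p$ by a path in $U$ on which $\rho_p\ge\rho_p(x)$.
\end{itemize}
\end{remark}

The lower bounds thus hold in a bounded workspace and in the presence of other obstacles away from $\Gamma$. They hold for the normalized controller of \cite{ZNV} and for $\dot x=K(x)\nabla\rho_p$ with any positive definite gain. They also hold for a damped mechanical system driven by the force $\nabla\rho_p$ and released from rest, because its energy cannot increase.

\subsection{Several walls}

\begin{corollary}\label{several}
Let $\Gamma_1,\dots,\Gamma_L$ be walls with positive eigenvalues, and suppose that their closed discs $\overline B(o_k,r_k^*)$ are pairwise disjoint. Take the functions \eqref{Psi} with a common $\alpha$ and with pairwise disjoint closed sensing discs. Their product solves Problem~\ref{prob} for $\bigcup_k\Gamma_k$ with $\zeta=0$, with exactly $L$ saddles for each target.
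\end{corollary}

\subsection{Higher-dimensional configuration spaces}

\begin{corollary}\label{higher}
Let $\Gamma$ be a wall, $n\ge3$ and $\widehat\Gamma=\Pi^{-1}(\Gamma)\subset\R^n$, where either
\begin{enumerate}
\item[(i)] $\Pi(x)=(x_1,x_2)$, so that $\widehat\Gamma$ is a cylinder; or
\item[(ii)] $\gamma(\ell-s)$ is the mirror image of $\gamma(s)$ in the vertical axis and $\Pi(x)=(|(x_1,\dots,x_{n-1})|,x_n)$, so that $\widehat\Gamma$ is a hypersurface of revolution.
\end{enumerate}
Then Theorem~\ref{main} holds for $\widehat\Gamma$, with $\Psi\circ\Pi$ in (a), with $|\Pi(x)-o|$ in (b), and with each disc replaced by its preimage under $\Pi$.
\end{corollary}

\section{Conclusions}\label{sec:conclusion}

For thin walls, one eigenvalue decides whether a target-independent obstacle function exists, and the least sensing region is an explicit disc. The class of admissible walls contains all circular arcs, but no deep U and no bent polygon. For the excluded shapes, a design that serves every target must change $\Psi$ with the target, retune $\alpha$, or leave the form \eqref{rho}; at a crease, retuning $\alpha$ is not enough. We have not characterized thick obstacles of general shape. We also leave open whether retuning $\alpha$ helps for smooth walls with $\lambda<0$, and whether walls with $\lambda=0$ admit solutions for every positive clearance.

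\section{Appendix}

\subsection{The construction}

\begin{lemma}\label{lem:d}
Let $\lambda>0$ and $r_1>r^*$. For small $\eta>0$, the solution of \eqref{weight} satisfies $0<w(s)\le1-|s-s^*|/r_1$ on $[0,\ell]$, and the function \eqref{d} has the following properties.
\begin{enumerate}
\item[(i)] It is Lipschitz, and $\dist(x,\Gamma)\le d(x)\le|x-o|$. It vanishes on $\Gamma$, and $d(x)=|x-o|$ when $|x-o|\ge r_1$.
\item[(ii)] For $x\notin\Gamma$, the minimum is attained at a single point $q=q(x)\in\Gamma$. This point is locally Lipschitz in $x$, and
\[
\nabla\log d(x)=\frac{x-q}{|x-q|^2},\qquad |x-q|\le d(x).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
First let $\eta=0$. On $[0,s^*]$ the Wronskian $u'w-uw'$ is constant, and by \eqref{rstar} it equals $u(s^*)(1/r^*-1/r_1)>0$. Hence $w/u$ is decreasing, so $w>0$ on $(0,s^*]$. Also $w(0)$ equals the Wronskian and is positive. The same argument with $v$ treats $[s^*,\ell]$. Positivity persists for small $\eta>0$. Then $w$ is concave, which gives its upper bound.

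For (i), take $s=s^*$ to get $d\le|x-o|$, and use $w\le1$ to get $d\ge\dist(\cdot,\Gamma)$. If $t=|x-o|\ge r_1$, then
\[
|x-\gamma(s)|\ge t-|s-s^*|\ge t\,(1-|s-s^*|/r_1)\ge t\,w(s).
\]
The remaining claims in (i) are immediate.

For (ii), put $g(s)=|x-\gamma(s)|$ and $\nu=N\cdot(\gamma-x)/g$. Then $g''=\kappa\nu+\nu^2/g$ a.e., so
\[
\cL g=\frac{(\nu+\kappa g/2)^2}{g}\ge0 .
\]
The derivative of $g/w$ has the sign of $W(s,x)=g'w-gw'$. Away from $s^*$,
\[
\partial_sW=w\,\cL g-g\,\cL w\ge\eta\dist(x,\Gamma)\quad\text{a.e.},
\]
and at $s^*$ the function $W$ jumps upward by $2g/r_1$. So $W$ is strictly increasing in $s$, and the minimizer is unique.

Let $s_1<s_2$ be the minimizers for points $x_1,x_2$ in a small closed ball disjoint from $\Gamma$. Then $W(s_1+,x_1)\ge0\ge W(s_2-,x_2)$, and hence
\[
\eta\dist(x_1,\Gamma)(s_2-s_1)\le W(s_2-,x_1)-W(s_2-,x_2)\le C|x_1-x_2| .
\]
This is the Lipschitz property. Since the minimizer is unique, $d$ may be differentiated with the minimizer held fixed (Danskin's theorem), which gives the gradient formula. Finally, $|x-q|\le d(x)$ because $w\le1$.
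\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
By Lemma~\ref{lem:d}, the sensing region is $B(o,r)$, and $\Psi$ has the required regularity on $U=\R^2\setminus\Gamma$. Fix $p\notin\Gamma$. We have $\nabla\rho_p=2\alpha\rho_pG_p$, where
\[
G_p(x)=\nabla\log\phi(x)-\frac{x-p}{|x-p|^2}.
\]
If $|x-o|\le r_2$, then $m(d(x))=1$, and
\begin{equation}\label{nocrit}
|G_p(x)|=\Bigl|\frac{x-q}{|x-q|^2}-\frac{x-p}{|x-p|^2}\Bigr|=\frac{|p-q|}{|x-q|\,|x-p|}>0 .
\end{equation}
If $t=|x-o|\ge r_2$, then $\nabla\log\phi=m(t)(x-o)/t^2$. So $G_p(x)=0$ exactly when $x-o=m(t)(x-p)$. With $D=|p-o|>0$, this says that $x$ lies on the ray from $o$ pointing away from $p$, and that
\begin{equation}\label{saddle}
m(t)=\frac{t}{t+D}.
\end{equation}
The left side is nonincreasing and the right side is strictly increasing, so there is exactly one solution, and it lies in $(r_2,r)$. At this point the derivative of $G_p$ is diagonal in the radial and tangential directions, with entries
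\[
\frac{m'(t)}t-\frac{D}{t(t+D)^2}<0,\qquad \frac{D}{t(t+D)^2}>0 .
\]
The equilibrium is therefore a hyperbolic saddle, and its stable set has measure zero.

Along a trajectory $\rho_p$ is nondecreasing, and $\{\rho_p\ge c\}\cup\{p\}$ is a compact subset of $U$ for every $c>0$. If $\rho_p\to\infty$, the trajectory reaches $p$. Otherwise it stays in a compact subset of $U\setminus\{p\}$, and by LaSalle's principle it tends to the saddle.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{several}]
In each sensing disc the product equals a single factor, so the disc contains exactly one equilibrium, a hyperbolic saddle. Outside the discs $\Psi=1$ and there is no equilibrium. The last paragraph of the preceding proof applies unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{smooth}]
(a) Put $\delta=\min\{\zeta,r_1\}/10$ and $\xi=\zeta/(2r_2(r_2+\zeta))$. The set
\[
K=\{d\ge\delta\}\cap\overline B(o,r_2)
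\]
is compact and disjoint from $\Gamma$. Mollify $d$, and glue the result to $d$ by a cutoff in the annulus $r_1<|x-o|<(r_1+r_2)/2$, where $d$ is smooth. A fine enough mollification gives $\tilde d\in C^\infty(\R^2)$ with these properties:
\begin{itemize}
\item $\tilde d=d$ for $|x-o|\ge(r_1+r_2)/2$, and $\tilde d\le r_2$ on $\overline B(o,r_2)$;
\item $|\tilde d-d|\le\delta/2$ everywhere;
\item $|\nabla\log\tilde d-\nabla\log d|\le\xi$ on $K$.
\end{itemize}
Let $\tilde\chi$ be smooth and nondecreasing, equal to a positive constant on $(-\infty,\delta]$ and to $\chi$ on $[2\delta,\infty)$. Set $\phi=\tilde\chi(\tilde d)$ and $U=\{\tilde d>2\delta\}$. Then $\phi$ has the stated shape, $X_\zeta\subset U$, and $\overline U\cap\overline B(o,r_2)\subset K$.

Let $p\in X_\zeta$. On $K$ we have $|x-q|\le r_2$ and $|x-p|\le r_2+|p-q|$, while $|p-q|>\zeta$. So the fraction in \eqref{nocrit} is at least $2\xi$. For the new $\phi$, it follows that
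\begin{equation}\label{lowerG}
|G_p|\ge\xi\qquad\text{on }\overline U\cap\overline B(o,r_2)\setminus\{p\}.
\end{equation}
Outside this disc nothing has changed, so the saddle is the only equilibrium in $\overline U$.

On $\partial U$ we have $|x-q|\le d\le2.5\delta$, and so $|x-p|\ge7.5\delta$. Since $\xi\le0.05/\delta$,
\[
|\nabla\log\tilde d|\ge\frac{0.4}\delta-\xi>\frac1{|x-p|}.
\]
Thus $G_p\cdot\nabla\tilde d>0$ on $\partial U$, and $U$ is forward invariant. Convergence follows as before.

(b) Choose $R_0>\zeta$ with $X\subset B(o,R_0)$, so that $D=|p-o|\in[\zeta,R_0]$. Choose $\mu\in(0,1)$ and $r_3$ with
\[
r_2+1<\frac{\mu\zeta}{1-\mu}<\frac{\mu R_0}{1-\mu}<r_3 .
\]
Take $r=r_3+1$, and take $m=\mu$ on $[r_2+1,r_3]$. For every $D\in[\zeta,R_0]$, the solution of \eqref{saddle} is $\mu D/(1-\mu)$, which lies in the interior of this interval. Since $\log|x-p|$ is harmonic,
\[
\Delta\rho_p=2\alpha\rho_p\bigl(\Delta\log\phi+2\alpha|G_p|^2\bigr).
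\]
For $t=|x-o|\ge r_2$ we have $\Delta\log\phi=m'(t)/t$. This vanishes for $t\in[r_2+1,r_3]$ and for $t\ge r$. On the rest of $U$, the function $\Delta\log\phi$ is bounded and $|G_p|$ has a positive lower bound that is uniform in $p\in X$. On the inner disc this is \eqref{lowerG}. On the two remaining closed annuli it follows by compactness, because $G_p$ has no zero there for $D\in[\zeta,R_0]$ and $|G_p|\to\infty$ as $|x-p|\to0$.

Hence $\Delta\rho_p\ge0$ on $U\setminus\{p\}$ for all large $\alpha$, uniformly in $p\in X$. Therefore
\[
\nabla\cdot(\rho_p\nabla\rho_p)=\rho_p\Delta\rho_p+|\nabla\rho_p|^2>0
\]
on $U\setminus\{p\}$, except possibly at the saddle.
\end{proof}

\subsection{The lower bounds}

Consider any solution of Problem~\ref{prob} for a wall, and put $\phi=\Psi^{1/(2\alpha)}$. For $\epsilon>0$, define
\begin{equation}\label{y}
y(s)=\inf_{x\in U}\frac{|x-\gamma(s)|+\epsilon}{\phi(x)}\in[\epsilon,\infty),\qquad 0\le s\le\ell .
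\end{equation}

\begin{lemma}\label{lem:three}
Let $t_1<s<t_2$, and put $a=\gamma(t_1)$, $b=\gamma(s)$, $c=\gamma(t_2)$ and $\tau=\min\{|a-b|,|b-c|\}$. Suppose that $\tau\ge2\epsilon$, that $p^\pm=b\pm\epsilon N(s)$ belong to $X_\zeta$, and that the segment $[p^-,p^+]$ meets $\Gamma$ only at $b$. Then
\begin{align}
y(t_1)|b-c|+y(t_2)|a-b|&\le y(s)\,\frac{\tau|a-c|+\epsilon(|a-b|+|b-c|)}{\tau-\epsilon},\label{three}\\
\min\{y(t_1),y(t_2)\}&\le y(s)-(\tau-2\epsilon).\label{slope}
\end{align}
\end{lemma}

\begin{proof}
By definition,
\begin{equation}\label{A}
y(t)\phi(z)\le|z-\gamma(t)|+\epsilon\qquad\text{for all }z\in U,\ t\in[0,\ell].
\end{equation}
Fix $Y>y(s)$. The set of $x\in U$ with $|x-b|+\epsilon<Y\phi(x)$ is open and nonempty. So it contains a point $x$ from which both $p^+$ and $p^-$ are reached. At this point $|x-p^\pm|<Y\phi(x)$. Since $\rho_{p^\pm}$ does not fall below its initial value, $|z-p^\pm|\le Y\phi(z)$ along the corresponding trajectory. Joining the two trajectories gives a path $P\subset U$ from $p^+$ to $p^-$ with
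\begin{equation}\label{B}
|z-b|-\epsilon\le Y\phi(z)\qquad\text{for all }z\in P .
\end{equation}

We claim that $P$ meets every path $J$ from $a$ to $c$ in the sphere $\R^2\cup\{\infty\}$ that avoids $\overline B(b,\epsilon)$. Otherwise the closed curves $P\cup[p^-,p^+]$ and $J\cup\gamma([t_1,t_2])$ would meet only at $b$, where each passes once and they cross transversally. This is impossible, since two closed curves on the sphere have intersection number zero modulo $2$. We apply the claim to two choices of $J$.

First, take the circle or line through $a,b,c$, and let $J$ be its arc from $a$ to $c$ that does not contain $b$. For finite $z\in J$, Ptolemy's theorem gives
\[
|z-b|\,|a-c|=|z-a|\,|b-c|+|z-c|\,|a-b| .
\]
The right side is at least $\tau|a-c|$, so $|z-b|\ge\tau>\epsilon$ on $J$. Hence there is $z\in P\cap J$. Multiply \eqref{A} at $t_1$ by $|b-c|$, multiply it at $t_2$ by $|a-b|$, and add. With \eqref{B}, this yields
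\[
y(t_1)|b-c|+y(t_2)|a-b|\le Y\,\frac{|z-b|\,|a-c|+\epsilon(|a-b|+|b-c|)}{|z-b|-\epsilon}.
\]
The fraction is decreasing in $|z-b|$, which is at least $\tau$. Letting $Y\downarrow y(s)$ proves \eqref{three}.

Second, let $J$ consist of the two rays from $a$ and $c$ that point directly away from $b$, joined at $\infty$. Suppose that $z\in P$ lies on the ray from $a$; the other case is symmetric. Then $|z-a|=|z-b|-|a-b|$, so \eqref{A} and \eqref{B} give
\[
y(t_1)\phi(z)\le Y\phi(z)-(\tau-2\epsilon).
\]
Divide by $\phi(z)\le1$ and let $Y\downarrow y(s)$. This proves \eqref{slope}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b) and (c)]
Take any sequence of solutions with positive clearances $\zeta_j\to0$, and let $y_j$ be the function \eqref{y} with $\epsilon_j=2\zeta_j$. For fixed $s\in(0,\ell)$ and small $|t|$ we have $\dist(\gamma(s)+tN(s),\Gamma)=|t|$. So Lemma~\ref{lem:three} applies to each fixed triple for all large $j$. Put $s_0=s^*$ if $\lambda\ge0$, and $s_0=\ell/2$ otherwise.

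\emph{Step 1: passing to the limit.} By \eqref{three}, the ratio $y_j(t)/y_j(s)$ is bounded in $j$ for any $s,t\in(0,\ell)$. Let $Q\subset(0,\ell)$ be a countable dense set containing $s_0$. Along a subsequence, $y_j/y_j(s_0)$ converges on $Q$ to a finite positive function $y$ with $y(s_0)=1$ and
\begin{equation}\label{limit}
y(t_1)|b-c|+y(t_2)|a-b|\le y(s)|a-c| .
\end{equation}
Dropping one term on the left gives
\[
\frac{y(t_1)}{y(s)}\le1+\frac{s-t_1}{|b-c|},\qquad \frac{y(t_2)}{y(s)}\le1+\frac{t_2-s}{|a-b|}.
\]
On a compact subinterval, fix the third point outside that subinterval. These bounds then show that $\log y$ is Lipschitz there. So $y$ extends to a positive continuous function on $(0,\ell)$, and \eqref{limit} holds for all interior triples.

\emph{Step 2: the differential inequality.} Write
\[
|\gamma(s\pm h)-\gamma(s)|=h-e^\pm,\qquad |\gamma(s+h)-\gamma(s-h)|=2h-e .
\]
If $\vartheta$ is the tangent angle, the squared chord over an interval $I$ is $\iint_{I\times I}\cos(\vartheta(t)-\vartheta(t'))\,dt\,dt'$. Hence $e^\pm$ and $e$ are $O(h^3)$, uniformly in $s$. Wherever $\vartheta$ is differentiable, $e^\pm/h^3\to\kappa^2/24$ and $e/h^3\to\kappa^2/3$. With $t_1=s-h$ and $t_2=s+h$, inequality \eqref{limit} becomes
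\[
\frac{y(s+h)+y(s-h)-2y(s)}{h^2}\le\frac{y(s-h)e^++y(s+h)e^--y(s)e}{h^3}.
\]
The right side is locally bounded and tends a.e.\ to $-\kappa^2y/4$. Integrating against a nonnegative test function shows that $\cL y\le0$ in the sense of distributions. In particular, $y$ is concave, and it has one-sided derivatives $y'_\pm$.

\emph{Step 3: comparison with $u$.} The function $Z=u'y-uy'_\pm$ has distributional derivative $-u\,\cL y$. So it is nondecreasing as long as $u>0$. Since $y$ is concave and positive, it is bounded near $0$ and satisfies $sy'_\pm(s)\le y(s)$. Therefore $Z(s)\ge y(s)(u'(s)-u(s)/s)$, and this lower bound tends to $0$ as $s\downarrow0$. It follows that $Z\ge0$ before the first positive zero of $u$.

If $\lambda<0$, that zero is a point $s_1<\ell$, and $Z(s_1-)=u'(s_1)y(s_1)<0$. This contradiction shows that no such sequence of solutions exists, which proves (c).

\emph{Step 4: the radius.} Let $\lambda\ge0$. Step 3 gives $y'_\pm/y\le u'/u$ on $(0,\ell)$, and reversing the wall gives $y'_\pm/y\ge v'/v$. By \eqref{rstar},
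\begin{equation}\label{upper}
|y'_\pm(s^*)|\le1/r^* .
\end{equation}
Suppose that $y_j(s^*)<r$ for all $j$, where $r<r^*$. Divide \eqref{slope} at $s=s^*$ by $y_j(s^*)$ and pass to the limit. We obtain $\min\{y(t_1),y(t_2)\}\le1-\tau/r$ for $t_1<s^*<t_2$ in $Q$, and by continuity for all such interior points. Take $t_1=s^*-h$ and $t_2=s^*+h$, so that $\tau=h+O(h^3)$. Letting $h\downarrow0$ gives $\max_\pm|y'_\pm(s^*)|\ge1/r$, contrary to \eqref{upper}.

So there is $\zeta_0>0$ such that, for every solution with $0<\zeta\le\zeta_0$, the function \eqref{y} with $\epsilon=2\zeta$ is at least $r$ at $s^*$. By \eqref{A}, this is the bound in (b). A solution with $\zeta=0$ is a solution for all $\zeta>0$, so the bound holds for it as well.

Finally, let $\zeta=0$ and $r\uparrow r^*$. If $\lambda>0$, we get $\Psi<1$ on $B(o,r^*)\setminus\Gamma$. If $\lambda=0$, we get $\Psi=0$ on $U$, which is impossible.
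\end{proof}

\begin{proof}[Proof of Corollary~\ref{higher}]
Call a plane a \emph{slice} if $x_3,\dots,x_n$ are constant on it in case (i), or if it contains the $x_n$-axis in case (ii). Each slice has Euclidean coordinates in which $\widehat\Gamma$ appears as $\Gamma$. The map $\Pi$ is $1$-Lipschitz, and $\dist(x,\widehat\Gamma)=\dist(\Pi(x),\Gamma)$.

Consider part (a). In case (ii) we have $s^*=\ell/2$, and $\phi$ is mirror symmetric. So in both cases $\phi\circ\Pi$ has a locally Lipschitz gradient off $\widehat\Gamma$, and this gradient is tangent to the slices. An equilibrium must therefore lie in a common slice with $p$, where it is the planar saddle. In the remaining directions, the derivative of $G_p$ at the saddle has eigenvalue $-1/|x-p|^2$ in case (i). In case (ii) it has the positive tangential eigenvalue. So there is one hyperbolic saddle, and convergence follows as before.

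For (b) and (c), let $\bar\phi(z)$ be the supremum of $\phi$ over the points of $U$ that have coordinates $z$ in some slice. Define $y$ by \eqref{y} using $\bar\phi$, so that \eqref{A} holds for $\bar\phi$. In case (ii), $\bar\phi$ and $y$ are mirror symmetric, so we may assume that $b$ lies in the closed right half-plane. For small $\epsilon$, the points $p^\pm$ lie there too; if $b$ is on the axis, then so are $p^\pm$.

Given $Y>y(s)$, choose a slice and a point $x\in U$ in it with $|x-b|+\epsilon<Y\phi(x)$. Use the targets $p^\pm$ of that slice, and perturb $x$ in $\R^n$ so that both are reached. The image of the resulting path under $\Pi$ joins $p^+$ to $p^-$, avoids $\Gamma$, and satisfies \eqref{B} for $\bar\phi$. The rest of the proof uses only \eqref{A}, \eqref{B} and $\bar\phi\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{crease}]
After translating and scaling, the ball is $B(0,4)$. Let $\omega$ be the dihedral angle, $\sigma=\sin(\omega/2)<1$, and $e$ the unit vector along the bisector, orthogonal to the edge and pointing into the wedge. Within the ball, call the interior of the wedge side $+$ and its exterior side $-$.

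Fix a small $h\in(0,1/2)$, and suppose that solutions exist along a sequence $\zeta\to0$. Below, $a$ ranges over the points of $\Gamma$ with $|a|\le h$, and radii range over $[\sigma h,3]$. The $o(1)$ terms tend to $0$ with $\zeta$, uniformly in $a$ and the radii. The constants in the $O(\cdot)$ terms are absolute.

Put $\epsilon=2\zeta/\sigma$. For small $\zeta$, the points $p^\pm=a\pm\epsilon e$ lie on the sides $\pm$, at distance at least $2\zeta$ from $\Gamma$. Let $A_a^\pm=2\alpha(p^\pm)$, and let
\[
M_a^\pm(t)=\sup\{\log\Psi(x):x\in U\text{ on side }\pm,\ |x-a|\le t\}.
\]
These numbers are finite, because $p^\pm\in U$ and $\Psi\le1$.

A trajectory from side $-$ that reaches $p^+$ must leave $B(0,4)$. After its last return, it crosses each sphere $|z-a|=t'$ on side $+$. Compare $\rho_{p^+}$ at this crossing with its initial value, and then do the same with the sides exchanged. Since convergent initial conditions are dense in $U$, we obtain
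\[
A_a^+\log\frac{t'-\epsilon}{t+\epsilon}\le M_a^+(t')-M_a^-(t)\le A_a^-\log\frac{t'+\epsilon}{t-\epsilon}.
\]
The choices $(t,t')=(1,2)$ and $(2,1)$ show that $A_a^-=A_a^+(1+o(1))$. Writing $A_a=A_a^+$ and $B_a=M_a^-(1)$, we conclude that
\begin{equation}\label{power}
M_a^+(t)=B_a+A_a\bigl(\log t+o(1)\bigr).
\end{equation}
Inclusion of balls gives $M_a^+(t-h)\le M_0^+(t)\le M_a^+(t+h)$. Using this for $t=1$ and $t=2$ in \eqref{power} yields
\[
A_a=A_0\bigl(1+O(h)+o(1)\bigr),\qquad B_a=B_0+A_0\bigl(O(h)+o(1)\bigr).
\]
Every point of the wedge in $\overline B(0,h)$ is within $\sigma h$ of its projection $a$ onto the nearer face, and $|a|\le h$. Hence $M_0^+(h)\le\sup_aM_a^+(\sigma h)$. Insert \eqref{power}, divide by $A_0$ and let $\zeta\to0$. The result is
\[
\log\frac1\sigma\le O\bigl(h\,(1+|\log(\sigma h)|)\bigr),
\]
which is false for small $h$.
\end{proof}

\end{document}
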